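# A Short Proof of the Fractional Error Bound for Quadratic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Wang and Huang proved that the natural residual of a solvable quadratic complementarity problem with an $R_0$ tensor gives an error bound on compact sets, with an explicit fractional exponent. This article gives a short proof that quotes no effective Łojasiewicz inequality or error bound. The exponent is read off from one characteristic polynomial, and the only result quoted is the curve selection lemma. The proof applies to every solvable problem in $n$ variables and yields, on compact sets, the larger exponent $1/(6^n+1)$.

**Keywords** error bound, quadratic complementarity problem, natural residual, gradient inequality

**Mathematics Subject Classification (2000)** 90C33; 14P10

## 1 Introduction

A quadratic complementarity problem (QCP) asks for a nonnegative vector whose image under a given quadratic mapping is nonnegative and orthogonal to it. An error bound estimates the distance to the solution set $S$ by a computable residual, most often the natural residual $r$. Such estimates underlie stopping rules and convergence rates [1].

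For QCPs, the classical Łojasiewicz inequality gives a Hölderian bound on compact sets but does not specify the exponent. Hu, Wang and Huang [2, Theorem 3.1] made the exponent explicit. They proved that if $S\neq\emptyset$ and the underlying tensor is an $R_0$ tensor, then for each compact $K\subset\mathbb R^n$ there is $\kappa>0$ with

$$
\operatorname{dist}(\mathbf x,S)\le\kappa\, r(\mathbf x)^{\alpha}\quad\text{for all }\mathbf x\in K,\qquad
\alpha:=\max\Big\{\frac1{3\cdot6^{5n-1}},\frac1{2\cdot9^{3n-1}}\Big\}. \tag{1}
$$

Their proof bounds a sublevel set of $r$, identifies active index sets, and applies the error bounds of Li, Mordukhovich and Pham [3] to auxiliary polynomial systems. Pham and Nguyen [4, Theorem 5.1] gave the shortest deduction known to us. They removed the $R_0$ hypothesis and allowed any degree, again by applying such a bound to one system for each index set.

In both proofs the difficulty lies in the quoted bound. It is obtained in [3] by nonsmooth analysis from the effective gradient inequality of D'Acunto and Kurdyka [5], whose proof estimates the degree of the ridge and valley lines of a generic polynomial. Effective quantifier elimination offers another route, but for general solution sets the denominator obtained in [6] is $d^{O(n^2)}$ in degree $d$, which does not give (1).

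We replace this whole chain by a direct argument. For a nonnegative polynomial $p$, we maximize a perturbation of $p/t-\|\nabla p\|^2/t^2$ over a cube. The maximum tends to zero with $t$, and it is an eigenvalue of a matrix of known size whose entries are Laurent polynomials in $t$. These two facts force an explicit rate of decay, and that rate is a gradient inequality. One penalization then gives (1) with the exponent $1/(6^n+1)$, assuming only $S\ne\emptyset$. No genericity argument, Bézout theorem, quantifier elimination or subdifferential calculus is used.

Several ingredients are borrowed. Perturbing by a sum of powers, so that critical values become eigenvalues, is a known device in polynomial optimization [7,8]. Characteristic polynomials were used for Łojasiewicz exponents at isolated complex singularities by Płoski; see [9]. Our maximization is a penalized counterpart of the valley lines in [5]. Lemma 2.2 is a weak form of the Bochnak–Łojasiewicz inequality (see [10, Lemma 4.3]), and the final penalization is the usual argument of Ekeland type [11]. The contribution here is the short derivation of the gradient inequality, and the exponent that results.

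Section 2 fixes notation and records two qualitative facts. Section 3 proves the theorem. Section 4 deduces a bound via the violation measure, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal A\in\mathbb R^{n\times n\times n}$, $B\in\mathbb R^{n\times n}$ and $\mathbf c\in\mathbb R^n$. Write

$$F(\mathbf x):=\mathcal A\mathbf x^2+B\mathbf x+\mathbf c=(f_1(\mathbf x),\dots,f_n(\mathbf x))^{\mathsf T},$$

where $(\mathcal A\mathbf x^2)_i=\sum_{j,k}a_{ijk}x_jx_k$. The solution set and the natural residual are

$$
S:=\{\mathbf x:\mathbf x\ge\mathbf 0,\ F(\mathbf x)\ge\mathbf 0,\ \mathbf x^{\mathsf T}F(\mathbf x)=0\},
$$

$$
r(\mathbf x):=\|\mathbf x-\Pi_{\mathbb R^n_+}(\mathbf x-F(\mathbf x))\|=\|\min\{\mathbf x,F(\mathbf x)\}\|.
$$

Here the norm is Euclidean and the minimum is componentwise. We put $[a]_+:=\max\{a,0\}$. The tensor $\mathcal A$ is called an $R_0$ tensor if $S=\{\mathbf 0\}$ when $B=0$ and $\mathbf c=\mathbf 0$.

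The one result we quote is the curve selection lemma [12, Lemma 3.1]. It contains no information about degrees or exponents.

**Lemma 2.1** *Let $U\subset\mathbb R^n$ be defined by finitely many strict polynomial inequalities, and let $\mathbf z$ lie in the closure of $U$. Then there is a real analytic curve $\gamma:[0,\tau)\to\mathbb R^n$ with $\gamma(0)=\mathbf z$ and $\gamma(s)\in U$ for $0<s<\tau$.*

**Lemma 2.2** *Let $p$ be a nonnegative polynomial on $\mathbb R^n$ with $p(\mathbf z)=0$, and let $\epsilon>0$. Then $p\le\epsilon\|\nabla p\|$ in a neighborhood of $\mathbf z$.*

*Proof* Otherwise Lemma 2.1 applies to $U=\{p^2>\epsilon^2\|\nabla p\|^2\}$. The analytic function $\varphi:=p\circ\gamma$ then satisfies $\varphi(0)=0$. For small $s>0$ it also satisfies $\varphi(s)>0$ and $|\varphi'(s)|\le C\varphi(s)$, with $C$ a constant. This is impossible, because $\varphi'$ has lower order at $0$ than $\varphi$. ∎

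## 3 Error Bound via Natural Residual Function

The following lemma is the source of the exponent.

**Lemma 3.1** *Let $m\ge1$ be an integer and $M:=m^n$. Let $g_1,\dots,g_n,h$ be polynomials in $\mathbf x$ with coefficients in $\mathbb R[t,t^{-1}]$, each $g_i$ of total degree less than $m$ in $\mathbf x$. Then there are $C,\eta>0$ such that $|h(\mathbf x,t)|^M\le Ct$ whenever $0<t\le1$, $|h(\mathbf x,t)|\le\eta$, and $\mathbf x\in\mathbb R^n$ solves*

$$
x_i^m=g_i(\mathbf x,t),\qquad i=1,\dots,n. \tag{2}
$$

*Proof* Let $\mathbf e(\mathbf x)$ be the vector of the $M$ monomials $x_1^{a_1}\cdots x_n^{a_n}$ with all $a_i<m$. It is never zero, since one entry is $1$.

Replacing a factor $x_i^m$ of a monomial by $g_i$ lowers the total degree. Hence, modulo (2), every polynomial reduces to a combination of the entries of $\mathbf e$ with coefficients in $\mathbb R[t,t^{-1}]$. Reducing the entries of $h\mathbf e$ gives an $M\times M$ matrix $H(t)$ over $\mathbb R[t,t^{-1}]$ such that

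$$H(t)\mathbf e(\mathbf x)=h(\mathbf x,t)\,\mathbf e(\mathbf x)$$

at every solution of (2). Thus $\lambda=h(\mathbf x,t)$ is a root of

$$P(t,\lambda):=t^k\det(\lambda I-H(t)),$$

where the integer $k$ is chosen so that $P\in\mathbb R[t,\lambda]$ and $P(0,\cdot)\not\equiv0$.

The nonzero polynomial $P(0,\cdot)$ has degree at most $M$. So there are $c>0$ and $\eta\in(0,1]$ with $|P(0,\lambda)|\ge c|\lambda|^M$ for $|\lambda|\le\eta$. Also $|P(0,\lambda)-P(t,\lambda)|\le C't$ on $[0,1]\times[-1,1]$ for some $C'$. At a root with $|\lambda|\le\eta$, these give $c|\lambda|^M\le C't$. ∎

**Proposition 3.1** *Let $p$ be a nonnegative polynomial on $\mathbb R^n$ of degree at most $d$, where $d\ge2$, and let $p(\mathbf z)=0$. Put $M:=(2d-2)^n$ and $\beta:=1/(2M+2)$. Then, for some $c>0$,*

$$\|\nabla p(\mathbf x)\|\ge c\,p(\mathbf x)^{1-\beta}\quad\text{for all }\mathbf x\text{ near }\mathbf z.$$

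*Proof* Assume $\mathbf z=\mathbf 0$ and put $m:=2d-2$. By Lemma 2.2, choose $0<\delta\le1/n$ such that $p\le\|\nabla p\|$ on the cube $Q:=[-\delta,\delta]^n$. For $t>0$, define

$$
q(\mathbf x,t):=\frac{p(\mathbf x)}t-\frac{\|\nabla p(\mathbf x)\|^2}{t^2},\qquad
h(\mathbf x,t):=q(\mathbf x,t)+t\sum_{i=1}^nx_i^{m+1},\qquad
w(t):=\max_{\mathbf x\in Q}h(\mathbf x,t).
$$

Then $q$ has degree at most $m$ in $\mathbf x$, and $|h-q|\le t$ on $Q$. Since $\mathbf 0$ minimizes $p$, we have $\nabla p(\mathbf 0)=\mathbf 0$, and so $w(t)\ge h(\mathbf 0,t)=0$.

*Step 1: $w(t)\to0$ as $t\downarrow0$.* Fix $\epsilon>0$ and let

$$E:=\{\mathbf x\in Q:p(\mathbf x)>\epsilon\|\nabla p(\mathbf x)\|\}.$$

By Lemma 2.2, the compact closure of $E$ contains no zero of $p$. Hence $p\ge\mu$ on $E$ for some $\mu>0$. Let $0<t\le\mu$ and write $s:=\|\nabla p(\mathbf x)\|/t$. On $E$ we have $s\ge p/t\ge1$, so $q\le s-s^2\le0$. On $Q\setminus E$ we have $q\le\epsilon s-s^2\le\epsilon^2/4$. Thus $0\le w(t)\le\epsilon^2/4+t$ for $t\le\mu$, which proves the claim.

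*Step 2: $w(t)=O(t^{1/M})$.* Let $\mathbf x$ attain $w(t)$. For each $i$, either $|x_i|=\delta$ or $\partial h/\partial x_i=0$. Since $m$ is even, this means

$$
x_i^m=\delta^m\qquad\text{or}\qquad x_i^m=-\frac1{(m+1)t}\,\frac{\partial q}{\partial x_i}(\mathbf x,t).
$$

Both right-hand sides have degree less than $m$ in $\mathbf x$. So $\mathbf x$ solves one of $2^n$ fixed systems of the form (2). Apply Lemma 3.1 to each of them, and take the largest $C$ and the smallest $\eta$. By Step 1, $w(t)\le\eta$ for all small $t$, and therefore $w(t)^M\le Ct$ for all small $t$.

*Step 3: choice of $t$.* By Step 2, there are $C_1,t_0>0$ with $q\le w(t)+t\le C_1t^{1/M}$ on $Q$ for $0<t\le t_0$. Equivalently,

$$
\|\nabla p(\mathbf x)\|^2\ge t\big(p(\mathbf x)-C_1t^{1+1/M}\big)\qquad\text{for }\mathbf x\in Q,\ 0<t\le t_0 .
$$

If $p(\mathbf x)=0$, there is nothing to prove. Otherwise take $t:=(p(\mathbf x)/(2C_1))^{M/(M+1)}$, which is at most $t_0$ for $\mathbf x$ near $\mathbf 0$. Then

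$$
\|\nabla p(\mathbf x)\|^2\ge\tfrac12\,t\,p(\mathbf x)=\tfrac12(2C_1)^{-M/(M+1)}\,p(\mathbf x)^{2-2\beta}.\qquad\blacksquare
$$

To apply this to the QCP, let $L:=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}$, and define

$$
\psi(a,b):=\operatorname{dist}((a,b),L)^2,\qquad \Phi(\mathbf x):=\sum_{i=1}^n\psi(x_i,f_i(\mathbf x)).
$$

The function $\Phi$ is continuous and nonnegative, and its zero set is $S$. Subtracting $\min\{a,b\}$ from both coordinates moves $(a,b)$ into $L$, so

$$\Phi\le2r^2. \tag{3}$$

Let $\mathcal P$ be the finite family of polynomials $\sum_{i\in I}x_i^2+\sum_{j\in J}f_j(\mathbf x)^2$ with $I,J\subseteq\{1,\dots,n\}$. They are nonnegative and have degree at most $4$.

**Lemma 3.2** *For each $\mathbf y\in\mathbb R^n$ there is $p\in\mathcal P$ such that $p(\mathbf y)=\Phi(\mathbf y)$ and $p\ge\Phi$ near $\mathbf y$.*

*Proof* Fix $(a_0,b_0)\in\mathbb R^2$. If $a_0,b_0\le0$, then $\psi(a,b)\le a^2+b^2$ everywhere, with equality at $(a_0,b_0)$. If $b_0>0$ and $b_0\ge a_0$, then $\psi(a,b)\le a^2$ for $b>0$, again with equality at $(a_0,b_0)$. The remaining case is symmetric, with $b^2$ in place of $a^2$. Apply this at each point $(y_i,f_i(\mathbf y))$ and sum over $i$. ∎

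**Theorem 3.1** *Suppose that $S\ne\emptyset$. For every compact set $K\subset\mathbb R^n$ there is $\kappa>0$ such that*

$$
\operatorname{dist}(\mathbf x,S)\le\kappa\,r(\mathbf x)^{\frac1{6^n+1}}\qquad\text{for all }\mathbf x\in K. \tag{4}
$$

*In particular, (1) holds, whether or not $\mathcal A$ is an $R_0$ tensor.*

*Proof* Put $\beta:=1/(2\cdot6^n+2)$. By (3), it suffices for (4) to bound $\operatorname{dist}(\cdot,S)$ on $K$ by a multiple of $\Phi^\beta$. Suppose that no such bound holds, and choose $\mathbf x_k\in K$ with

$$\operatorname{dist}(\mathbf x_k,S)>k\,\Phi(\mathbf x_k)^\beta,\qquad k=1,2,\dots$$

The left side is bounded, so $\Phi(\mathbf x_k)\to0$. Along a subsequence, $\mathbf x_k\to\mathbf z\in S$.

Let $\mathbf y_k$ minimize the continuous coercive function $\Phi(\mathbf y)^\beta+\frac1k\|\mathbf y-\mathbf x_k\|$ over $\mathbb R^n$. Comparison with $\mathbf y=\mathbf x_k$ gives

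$$
\|\mathbf y_k-\mathbf x_k\|\le k\,\Phi(\mathbf x_k)^\beta<\operatorname{dist}(\mathbf x_k,S)\le\|\mathbf x_k-\mathbf z\|.
$$

Hence $\mathbf y_k\notin S$ and $\mathbf y_k\to\mathbf z$.

Along a further subsequence, Lemma 3.2 supplies the same $p\in\mathcal P$ at every $\mathbf y_k$. Then $p(\mathbf y_k)=\Phi(\mathbf y_k)>0$, and $p(\mathbf z)=\Phi(\mathbf z)=0$ by continuity. For $\mathbf y$ near $\mathbf y_k$, minimality and the triangle inequality give

$$
p(\mathbf y)^\beta\ge\Phi(\mathbf y)^\beta\ge p(\mathbf y_k)^\beta-\tfrac1k\|\mathbf y-\mathbf y_k\|.
$$

Since $p^\beta$ is differentiable at $\mathbf y_k$, it follows that

$$\beta\,p(\mathbf y_k)^{\beta-1}\|\nabla p(\mathbf y_k)\|\le\tfrac1k .$$

By Proposition 3.1 with $d=4$, the left side is at least $\beta c>0$ for large $k$. This contradiction proves (4).

Both denominators in (1) exceed $6^n+1$, and $r$ is bounded on $K$. Hence (4) implies (1) after enlarging $\kappa$. ∎

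The standard chain example (cf. [3, Example 3.2]) shows that the denominator in (4) must grow exponentially with $n$.

*Example 3.1* Let $f_i(\mathbf x)=x_i^2-x_{i+1}$ for $i<n$, and $f_n(\mathbf x)=x_n^2$. Then $\mathcal A$ is an $R_0$ tensor and $S=\{\mathbf 0\}$. At $\mathbf x=(s,s^2,\dots,s^{2^{n-1}})$ with $0<s<1$, we have $\operatorname{dist}(\mathbf x,S)\ge s$ and $r(\mathbf x)=s^{2^n}$. So no exponent larger than $2^{-n}$ is valid for all QCPs in $n$ variables.

## 4 Error Bound via Violation Measure

The second residual considered in [2] is

$$
v(\mathbf x):=\sum_{i=1}^n\big([-x_i]_++[-f_i(\mathbf x)]_+\big)+|\mathbf x^{\mathsf T}F(\mathbf x)|.
$$

**Corollary 4.1** *Suppose that $S\neq\emptyset$. For every compact set $K\subset\mathbb R^n$ there is $\kappa>0$ such that*

$$\operatorname{dist}(\mathbf x,S)\le\kappa\,v(\mathbf x)^{\frac1{2(6^n+1)}}\qquad\text{for all }\mathbf x\in K.$$

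*Proof* Let $R\ge1$ bound all $|x_i|$ and $|f_i(\mathbf x)|$ on $K$. For $|a|,|b|\le R$, we claim that

$$\min\{a,b\}^2\le ab+2R([-a]_++[-b]_+).$$

This is clear if $a,b\ge0$. Otherwise, both $\min\{a,b\}^2$ and $-ab$ are at most $R([-a]_++[-b]_+)$. Summing over the coordinates gives $r^2\le2Rv$ on $K$, and Theorem 3.1 applies. ∎

Every denominator in [2, Propositions 4.1–4.4] is at least $2\cdot6^{2n}$. Corollary 4.1 therefore implies those four bounds, without reference to the sparsity or the multilinear rank of $\mathcal A$. The reduction theorem for general polynomial systems [2, Theorem 4.1] is a separate statement and is not treated here.

## 5 Conclusions

The natural residual error bound of [2] follows from curve selection, one characteristic polynomial and one penalization. For every solvable QCP, the argument gives the exponent $1/(6^n+1)$ on compact sets.

The degree of $F$ enters only through the degree of the polynomials in $\mathcal P$. For a solvable complementarity problem with a polynomial mapping $F$ of degree at most $D\ge1$, the same proof with $d=2D$ gives the exponent $1/((4D-2)^n+1)$ on compact sets. For QCPs, the best exponent valid for all solvable problems lies between $1/(6^n+1)$ and $1/2^n$, and we have not determined it.
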